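\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Maximizing Every Processor's Average Profit: Exact and
Approximation Algorithms with Nearly Matching Lower Bounds under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to distribute $n$ tasks among $m$ processors so that the
smallest ratio of total profit to total time is as large as possible.
Xu and Cui proved that this problem and the related fractional partition
problem are strongly NP-hard. We determine how large the numbers must be
for this hardness to appear. Let $D$ be the largest profit times the
largest time. We solve both problems in time $2^{O(D\log D)}n^{O(1)}$
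for arbitrary $m$. Under the Exponential Time Hypothesis (ETH), we
exclude time $2^{O(D^{1-\delta})}n^{O(1)}$ for every $\delta>0$. Both
problems are polynomially solvable when $D=O(\log n/\log\log n)$, and
under ETH they are not when $D$ may be $(\log n)^{1+\delta}$. For
unrestricted numbers and arbitrary $m$, we give a
$(1-\epsilon)$-approximation algorithm whose running time is
$2^{O(\epsilon^{-1}\log\epsilon^{-1})}$ times a polynomial in the input
length. Under ETH this exponent cannot be lowered to
$O((1/\epsilon)^{1-\delta})$.
\end{abstract}

\section{Introduction}
Let $a_1,\ldots,a_n$ and $b_1,\ldots,b_n$ be positive integers, with sums
$S$ and $T$. Vehicle $i$ carries $a_i$ units of fuel and burns $b_i$ units
per kilometer. The n-vehicle exploration problem, also called airplane
refueling, asks in which order the vehicles should drop out so that the
last one gets as far as possible. It has a polynomial time approximation
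scheme \cite{GS}, and Harks \cite{Harks} recently proved its decision
version NP-complete. The multi-task version \cite{XC2} first divides the
vehicles into $m$ groups.

Xu and Cui \cite{XC} considered the variant in which the vehicles of each
group stay together. The task is then to find
\begin{equation}\label{eq:map}
\max_{I_1,\ldots,I_m}\ \min_{1\le j\le m}\
\frac{\sum_{i\in I_j}a_i}{\sum_{i\in I_j}b_i}
\end{equation}
over partitions of $\{1,\ldots,n\}$ into $m$ nonempty sets. If $a_i$ is the
profit of a task and $b_i$ its time, this is the problem of maximizing
every processor's average profit (MAP). Fractional partition (FP) asks
whether all $m$ ratios can be made equal. Xu and Cui proved that FP is
NP-complete for fixed $m\ge2$ and strongly NP-complete in general, and
deduced the corresponding hardness of MAP. They solved both problems in
time $O(mn(ST)^{m-1})$, and left approximation algorithms for later work.

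We know of no later paper on MAP or FP themselves, but several later
results bear on them. Put $D=(\max_i a_i)(\max_i b_i)$. There are at most
$D$ different tasks, so the cone and polytope theorem of Goemans and
Rothvoss \cite{GR} yields time $2^{2^{O(D)}}n^{O(1)}$. This is the best
bound of the form $f(D)n^{O(1)}$ that we know. MAP also contains bin
packing and makespan minimization on uniform machines
(Remark~\ref{rem:bins}). Under the Exponential Time Hypothesis (ETH),
Bringmann, D\"urr and W\c{e}grzycki \cite{BDW} exclude time
$2^{o(n)}K^{o(m)}$ for packing into $m$ bins of capacity $K$. For uniform
machines, Jansen \cite{J26} recently gave an approximation scheme with
dependence $2^{O(\epsilon^{-1}\log\epsilon^{-1})}$ on the error. Chen,
Jansen and Zhang \cite{CJZ} had excluded $2^{O((1/\epsilon)^{1-\delta})}$
under ETH.

In this paper we give the strong NP-hardness theorem of \cite{XC} a nearly
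tight quantitative form. We reduce 3-SAT with $N$ clauses to FP with
$D\le N^{1+o(1)}$, and this budget can be divided in any way between
profits and times. Under ETH, this excludes time
$2^{O(D^{1-\delta})}n^{O(1)}$. In the other direction, we solve MAP and FP
for arbitrary $m$ in time $2^{O(D\log D)}n^{O(1)}$, one exponential below
the general bound. For example, if all numbers are at most $\Delta$, the
exponent $O(\Delta^2\log\Delta)$ is attainable, while under ETH
$O(\Delta^{2-\delta})$ is not. The difficulty for the algorithm is that
neither the size of a group nor the denominator of the optimal ratio is
bounded in terms of $D$. We overcome it with a structure theorem: apart
from $D^{O(1)}$ tasks per group, all groups can be built from small
bundles having only two different sums.

We also settle the approximability of MAP by giving an efficient
polynomial time approximation scheme. Its exponent in $1/\epsilon$ has the
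same order as that of \cite{J26} for the special case of uniform machines,
and is nearly optimal under ETH. Unlike in that case, a group may be
supported by any number of profitable tasks, and rounding must not lose a
single group. The techniques we borrow are credited where they are used.

Section 2 fixes the models and notation. Section 3 contains the reduction
and the lower bounds. The exact algorithm is given in Section 4 and the
approximation scheme in Section 5. Section 6 lists what remains open.

\section{The models}
Let $I=\{1,\ldots,n\}$ and $1\le m\le n$. A \emph{group} is a nonempty set
$G\subseteq I$. We write $a(G)=\sum_{i\in G}a_i$, and similarly for other
quantities. The \emph{sum} of $G$ is $v(G)=(a(G),b(G))$ and its
\emph{ratio} is $r(G)=a(G)/b(G)$.

\begin{definition}[Maximizing average profit]
Find a partition of $I$ into $m$ groups whose smallest ratio is maximum.
This maximum, the value (\ref{eq:map}), is denoted by $\OPT$.
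\end{definition}

\begin{definition}[Fractional partition]
Decide whether $I$ has a partition into $m$ groups of ratio $S/T$.
\end{definition}

Since $S/T$ is a weighted mean of the ratios in any partition, FP is true
exactly when $\OPT=S/T$. Tasks are listed one by one and numbers are written
in binary. We assume $D\ge2$. Logarithms have base 2, and all algorithms
are deterministic.

For a threshold $\lambda>0$, the \emph{weight} of task $i$ is
$w_i=a_i-\lambda b_i$. A group is \emph{good} if $w(G)\ge0$. A union of
disjoint good groups is good. Hence $\OPT\ge\lambda$ if and only if $I$ has
a partition into at least $m$ good groups.

\begin{remark}\label{rem:bins}
Take a task $(1,p_i+1)$ for each job of size $p_i$, and a task $(s_j+1,1)$
for each of $m$ bins of capacity $s_j$. For $\lambda=1$ every good group
needs a bin task. Thus $\OPT\ge1$ exactly when the jobs fit into the bins.
If all $p_i$ and $s_j$ are multiplied by a factor tending to infinity, then
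$1/\OPT$ tends to the optimal makespan on machines of speeds $s_j$.
\end{remark}

\section{Complexity analysis}
We first reduce 3-SAT to FP using small numbers, and then derive lower
bounds on running times.

\subsection{NP-completeness with small numbers}

\begin{theorem}\label{thm:red}
There are a constant $C$ and a polynomial time algorithm with the following
property. Its input is a 3-CNF formula with $N\ge2$ clauses and positive
integers $\alpha,\beta$ with
$$\alpha\beta\ge N\,2^{C\sqrt{\log N}}.$$
Its output is an instance of FP with $O(N\sqrt{\log N})$ tasks, all
satisfying $a_i\le\alpha$ and $b_i\le\beta$, which is true if and only if
the formula is satisfiable.
\end{theorem}

The proof uses the usual truth-setting cycles \cite{GJ}, Bene\v{s} routing
\cite{Benes}, and Behrend's device of recording a squared norm
\cite{Behrend}. Keeping numbers small by changing an index one digit at a
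time is also an idea of \cite{CJZ}.

\begin{proof}
We may assume that every clause has exactly three literals, possibly
repeated.

{\it Step 1. An orientation problem.} We build a multigraph $H_0$. A
variable with $k\ge1$ occurrences gets a cycle $y_1,y_1',\ldots,y_k,y_k'$.
A clause gets two vertices $c,c'$ joined by two parallel edges. Suppose the
$i$th occurrence of a variable lies in this clause. We add the edges $y_ic$
and $y_i'c'$ if the occurrence is positive, and $y_i'c$ and $y_ic'$ if it
is negated. There are $8N$ vertices and $14N$ edges. Cycle vertices have
degree 3 and clause vertices have degree 5.

Call an orientation \emph{valid} if every cycle vertex has in-degree 0 or 3,
every $c$ has in-degree 3, and every $c'$ has in-degree 2. The first
condition says that sources and sinks alternate on each cycle, so exactly
$3N$ cycle vertices are sinks. Regard a variable as true when its vertices
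$y_i$ are sources. If a clause has $t$ true literals, then $c$ receives $t$
edges from the cycles and $c'$ receives $3-t$. The two parallel edges can
bring these numbers to 3 and 2 exactly when $t\ge1$. So a valid orientation
exists if and only if the formula is satisfiable.

{\it Step 2. Addresses.} Put
$$h=\lceil\sqrt{\log N}\rceil+1,\qquad
q=\max\{5,\lceil(8N)^{1/(h-1)}\rceil\},\qquad [q]=\{1,\ldots,q\}.$$
Then $q\le2^{O(\sqrt{\log N})}$ and $q^h\le N2^{O(\sqrt{\log N})}$. Give
the vertices of $H_0$ distinct words in $[q]^{h-1}$. By appending one digit,
give the edge ends at each vertex distinct addresses in $[q]^h$. Choose a
first end for every edge. Let $\pi$ be a permutation of $[q]^h$ that maps
the address of each first end to that of the other end of its edge.

We can write $\pi$ as a product of $2h-1$ permutations, the $j$th of which
changes only one coordinate $d_j$. To see this, join the last $h-1$ digits
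of $x$ to the last $h-1$ digits of $\pi(x)$, for every $x$. This defines a
$q$-regular bipartite multigraph, whose edges we split into $q$ perfect
matchings. Replace the first digit of $x$ by the index of its matching,
route the other digits recursively for each index, and finally correct the
first digit. This takes polynomial time.

Subdivide each edge of $H_0$ into a path of $2h$ edges, lying in
\emph{layers} $0,\ldots,2h-1$ counted from the first end. The edge $e$ of
this path in layer $j$ gets the address $x(e)$ obtained by applying the first
$j$ factors to the address of the first end. Let $H$ be the new graph and
$m=O(Nh)$ its number of vertices. We require in-degree 1 at every new
vertex, so the valid orientations of $H$ and $H_0$ correspond. Put
$d_0=d_{2h}=h$. Two properties hold.
\begin{itemize}
\item[(a)] Different edges of one layer have different addresses.
\item[(b)] The addresses of the edges at a vertex $z$ agree outside one
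coordinate $d(z)$. If one of these edges lies in layer $j$, then
$d(z)\in\{d_j,d_{j+1}\}$.
\end{itemize}

For an edge $e$ in layer $j$, let its \emph{color}
$\kappa(e)\in[2hq^2]$ encode $j$ and the digits of $x(e)$ in positions $d_j$
and $d_{j+1}$. Define
$$\varphi(e)=\bigl(1,\ \kappa(e),\ \kappa(e)^2,\ldots,\kappa(e)^5,\
\|x(e)\|_2^2,\ x(e)\bigr).$$

{\it Claim.} Let $e_1,\ldots,e_k$ be the edges at a vertex $z$. They form
the only multiset of edges whose $\varphi$-sum is $\sum_i\varphi(e_i)$.

Indeed, any such multiset has $k\le5$ elements, by the first coordinate. By
Newton's identities it has the same multiset of colors. List it as
$e_1',\ldots,e_k'$ with $\kappa(e_i')=\kappa(e_i)$. Then $e_i'$ and $e_i$ lie
in the same layer and have the same digit in position $d(z)$. Delete this
position. By (b), all $x(e_i)$ become one vector $u$. The $x(e_i')$ become
vectors $u_i$ with $\sum u_i=ku$ and $\sum\|u_i\|_2^2=k\|u\|_2^2$. Hence
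$\sum\|u_i-u\|_2^2=0$, so $x(e_i')=x(e_i)$. Now (a) gives $e_i'=e_i$, which
proves the claim.

{\it Step 3. Items and targets.} Create the following \emph{items}:
\begin{itemize}
\item a head $(\varphi(e),1,0)$ and a tail $(\varphi(e),0,0)$ for every edge
$e$ of $H$;
\item $3N$ switches $(\mathbf{0},3,1)$ and $3N$ switches $(\mathbf{0},0,1)$;
\item enough zero vectors to bring the number of items to $5m$.
\end{itemize}
Every vertex $z$ has a \emph{target}
$(\sum_{e\ni z}\varphi(e),t_z,s_z)$. Here $(t_z,s_z)$ is $(3,1)$ for a cycle
vertex, $(3,0)$ for $c$, $(2,0)$ for $c'$, and $(1,0)$ for a subdivision
vertex. The items and the targets have the same total. This is clear except
in the next to last coordinate, where both totals are $23N$ plus the number
of subdivision vertices.

$Q_1$: Can the items be split into $m$ sets of five, one for each target,
each summing to its target?

Given a valid orientation, assign the head and tail of each edge to the
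corresponding endpoints. Give a switch of the first kind to each source on a
cycle and one of the second kind to each sink on a cycle, and pad with zero
vectors. This solves $Q_1$. Conversely, by the claim, a solution of $Q_1$
gives each vertex one item of each incident edge and no other edge items.
This orients $H$. The last coordinate places one switch at each cycle vertex
and none elsewhere, and the coordinate before it then shows that the
orientation is valid.

{\it Step 4. The instance of FP.} Let $\mu_k$ be one plus five times the
largest $k$th coordinate of an item. Every target, and every sum of at most
five items (with repetitions allowed), has $k$th coordinate less than
$\mu_k$. We have $\mu_k\le6q$ for the $h$ address coordinates and
$\mu_k\le(hq)^{O(1)}$ for the other nine. Hence
$$\mu:=\max_k\mu_k\le2^{O(\sqrt{\log N})},\qquad
\Pi:=\prod_k\mu_k\le N2^{O(\sqrt{\log N})}.$$
Choose $C$ so that the hypothesis implies $\alpha\beta\ge(18\mu)^2\Pi$.

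Exchanging profits and times does not affect FP, so assume
$\alpha\ge\beta$. Let $j\ge0$ be largest with
$\Pi_b:=\mu_1\cdots\mu_j\le\min\{\beta,\sqrt\Pi\}$, and put
$\Pi_a=\Pi/\Pi_b$. Then $\Pi_b\le\Pi_a$ and
$$18\Pi_a\le\max\{18\mu\Pi/\beta,\ 18\mu\sqrt\Pi\}\le\alpha.$$
Read the first $j$ coordinates of a vector $y$ as a number
$\langle y\rangle_b$ with mixed radices $\mu_k$, and the other coordinates as
a number $\langle y\rangle_a$. These maps are linear. Together they map the
integer vectors with $0\le y_k<\mu_k$ injectively into
$[0,\Pi_a)\times[0,\Pi_b)$.

Put $P_b=\Pi_b+5$. Let $P_a$ be the least integer with $P_a\ge12\Pi_a$ and
$P_a\equiv1\pmod{P_b}$. Then $P_a\le18\Pi_a\le\alpha$.

$Q_2$: The instance of FP with $m$ processors and the $6m$ tasks
\begin{align*}
&(\Pi_a+\langle y\rangle_a,\ 1+\langle y\rangle_b)
&&\text{for each item } y,\\
&(P_a-5\Pi_a-\langle\tau\rangle_a,\ \Pi_b-\langle\tau\rangle_b)
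&&\text{for each target }\tau.
\end{align*}
All profits lie in $[1,\alpha]$, all times lie in $[1,\beta]$, and
$(S,T)=m(P_a,P_b)$. A solution of $Q_1$ gives $m$ groups of sum $(P_a,P_b)$,
so it solves $Q_2$.

Conversely, take a solution of $Q_2$. As $P_a$ and $P_b$ are coprime, the sum
of each group is a positive integer multiple of $(P_a,P_b)$. There are $m$
groups, so each sum equals $(P_a,P_b)$. A target task has profit greater than
$P_a-6\Pi_a\ge P_a/2$. Therefore each group contains exactly one target
$\tau$. Its item tasks have total profit
$5\Pi_a+\langle\tau\rangle_a<6\Pi_a$, so there are at most five of them. The
sum $y$ of these items then satisfies $\langle y\rangle_a<\Pi_a$. It follows
that there are exactly five and that
$\langle y\rangle_a=\langle\tau\rangle_a$. The times give
$\langle y\rangle_b=\langle\tau\rangle_b$. Thus $y=\tau$, and $Q_1$ is true.
\end{proof}

\subsection{Lower bounds on running time}
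By the sparsification lemma \cite{IPZ}, ETH implies that 3-SAT with $N$
clauses cannot be solved in time $2^{o(N)}$.

\begin{theorem}\label{thm:low}
Assume ETH and fix $0<\delta<1$. Neither FP nor MAP can be solved
\begin{itemize}
\item[(i)] in time $2^{O(D^{1-\delta})}n^{O(1)}$, even if all times equal 1;
\item[(ii)] in time $2^{O(\Delta^{2-\delta})}n^{O(1)}$, where $\Delta$ is the
largest of all profits and times;
\item[(iii)] in polynomial time on the instances with
$D\le(\log n)^{1+\delta}$.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to consider FP. Let $X=N2^{\lceil C\sqrt{\log N}\rceil}$, so that
$X=N^{1+o(1)}$. Apply Theorem~\ref{thm:red} with $(\alpha,\beta)=(X,1)$ for
(i), and with $\alpha=\beta=\lceil\sqrt X\rceil$ for (ii). In both cases the
stated running time is $2^{o(N)}$.

For (iii), start from the instance for (i), in which $P_b=6$. Add tasks
$(P_a,P_b)$, each with a new processor, until
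$n\ge2^{(6X)^{1/(1+\delta)}}$. In a solution every group still has sum
$(P_a,P_b)$, so each new task is alone and the answer is unchanged. Now
$D\le6X\le(\log n)^{1+\delta}$ and $n=2^{o(N)}$.
\end{proof}

The same instances have a gap. The next bound is the analogue for MAP of the
makespan bound in \cite{CJZ}, and it needs only unit times.

\begin{theorem}\label{thm:gap}
Assume ETH and fix $0<\delta<1$. No algorithm computes, for every given
$\epsilon$, a $(1-\epsilon)$-approximate solution of MAP in time
$2^{O((1/\epsilon)^{1-\delta})}$ times a polynomial in the input length, even
if all times equal 1.
\end{theorem}

\begin{proof}
Use the instance of Theorem~\ref{thm:low}(i). If it is true, then
$\OPT=P_a/6$. Suppose it is false, and consider any partition. Item tasks have
profit less than $6\Pi_a/5\le P_a/10$, so a group without a target task has
ratio at most $P_a/10$. If there is no such group, every group has exactly one
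target task, and some group $G$ has $r(G)<P_a/6$. If $|G|\ge20$, then
$r(G)\le P_a/20+P_a/10$. If $|G|<20$, integrality gives
$r(G)\le P_a/6-1/(6|G|)$. In all cases some ratio is at most
$$\frac{P_a}6-\frac1{120}=\Bigl(1-\frac1{20P_a}\Bigr)\frac{P_a}6 .$$
Hence $\epsilon=1/(21P_a)$ decides satisfiability, and
$1/\epsilon\le N^{1+o(1)}$.
\end{proof}

\section{Exact algorithm}
We now show that Theorem~\ref{thm:low} is nearly tight. Fix a threshold
$0<\lambda\le\max_i a_i$, so that $|w_i|\le D$ for every $i$. Call task $i$
\emph{high} if $w_i\ge0$ and \emph{low} otherwise. Deciding whether
$\OPT\ge\lambda$ is trivial unless both kinds occur, so assume that they do.
Let $\rho_+$ be the least ratio of a high task and $\rho_-$ the greatest ratio
of a low task. Then $\rho_-<\lambda\le\rho_+$. A \emph{block} is a group of
ratio $\rho_+$ or $\rho_-$ with at most $2D$ tasks.

\begin{lemma}\label{lem:blocks}
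A group $G$ with $0\le w(G)\le D$ is a disjoint union of blocks and at most
$4D^3$ further tasks.
\end{lemma}

\begin{proof}
First, a set with at least $D$ high and $D$ low tasks contains a block of each
of the two ratios. Let $a_k/b_k$ be the desired ratio and put
$g_i=b_ka_i-a_kb_i$. Then $|g_i|\le D-1$, with $g_i\ge0$ for high tasks and
$g_i\le0$ for low tasks. A task with $g_i=0$ is a block. If the set has no such
task, pick its tasks one at a time: a high one when the current $g$-sum is at
most 0, and a low one otherwise. The sum stays in $\{2-D,\ldots,D-1\}$, which
has $D-1$ positive and $D-1$ nonpositive elements. So a value repeats after at
most $D-1$ picks of each kind. The tasks picked between the two visits form the
required block.

Now remove blocks from $G$ while the remainder has at least $D$ tasks of each
kind. Choose ratio $\rho_+$ if the remainder has nonnegative weight, and
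$\rho_-$ otherwise. The removed block has weight in $[0,2D^2]$ in the first
case and in $[-2D^2,0]$ in the second. Thus the weight of the remainder stays
in $[-2D^2,2D^2]$. At the end, one kind has fewer than $D$ tasks, and so the
other kind has total absolute weight at most $3D^2$.

Finally, remove each task of ratio $\rho_+$ or $\rho_-$ as a block of its own.
A remaining high task has $w_i\ge a_i-\rho_+b_i\ge1/D$, and a remaining low
task has $w_i\le a_i-\rho_-b_i\le-1/D$. At most $D+3D^3\le4D^3$ tasks remain.
\end{proof}

The sum of a block of given ratio is determined by its time. We can therefore
exchange blocks between groups by a one-dimensional argument.

\begin{lemma}\label{lem:bundles}
Given finitely many multisets of integers in $[1,R]$, there are an integer
$1\le U\le4R^3$ and a redistribution of their elements with the following
properties. Every multiset keeps its total. Every new multiset consists of a
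part of total at most $16R^4$ and of parts of total exactly $U$.
\end{lemma}

\begin{proof}
Leave the multisets of total at most $16R^4$ unchanged. Suppose that $k\ge1$
others remain, with combined total $\sigma>16R^4k$. The copies of some value
$t$ contribute at least $\sigma/R$ to this total. Move them all to a reserve,
and let $U$ be a multiple of $t$ in $[3R^3,4R^3]$.

Among any $t$ integers, some nonempty subfamily has sum divisible by $t$. From
each of the $k$ multisets, remove such \emph{packets} of at most $t$ elements
until fewer than $t$ elements remain. Each packet and each remainder has total
at most $R^2$. The amount now owed to each multiset is a multiple of $t$.

Repay the residue of each debt modulo $U$ from the reserve. Put the packets
into bins of capacity $U$, opening a new bin whenever the next packet does not
fit. Then fill every bin to exactly $U$ from the reserve. Every bin but the last
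holds packets of total more than $U-R^2\ge2R^3$, and needs less than $R^2$ from
the reserve. The reserve suffices, because altogether we take at most
$$kU+R^2\frac{\sigma}{2R^3}+U\le8R^3k+\frac\sigma{2R}\le\frac\sigma R .$$

The outstanding debts are nonnegative multiples of $U$. Their sum equals the
content of the bins plus the remaining reserve. So the remaining reserve is a
multiple of $U$, and it splits into further full bins. Pay all debts with full
bins.
\end{proof}

\begin{theorem}\label{thm:struct}
Let $L=516D^8$. If $\OPT\ge\lambda$, there are vectors
$u_+,u_-\in\{1,\ldots,LD\}^2$ and a partition of $I$ into at least $m$ good
groups of the following form. Each group consists of at most $L$ loose tasks
and of bundles, where a bundle is a set of at most $L$ tasks with sum $u_+$ or
$u_-$.
\end{theorem}

\begin{proof}
Take a partition into as many good groups as possible. Each group has weight at
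most $D$, since otherwise a high task could be split off as a new group.
Decompose all groups by Lemma~\ref{lem:blocks}.

A block has time at most $R=2D^2$. Apply Lemma~\ref{lem:bundles} to the times of
the blocks of ratio $\rho_+$, with one multiset per group, and move the blocks
accordingly. Do the same for $\rho_-$. Since blocks of equal ratio are exchanged
and their total time in each group is preserved, every group keeps its sum. In
particular, it stays nonempty and good.

Let $U_+,U_-$ be the two values of $U$. The parts of time $U_\pm$ are the
bundles. They have sum $u_\pm=(\rho_\pm U_\pm,U_\pm)$ and at most $4R^3\le L$
tasks. If there is no bundle of one sign, choose that vector arbitrarily. Each
group has at most $4D^3+32R^4\le L$ other tasks.
\end{proof}

\begin{theorem}\label{thm:exact}
For arbitrary $m$, MAP and FP can be solved in time $2^{O(D\log D)}n^{O(1)}$,
with constants independent of $m$. In particular, they can be solved in
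polynomial time when $D=O(\log n/\log\log n)$.
\end{theorem}

\begin{proof}
The optimum is one of at most $ST\le n^2D$ fractions, and it is at most
$\max_i a_i$. It is therefore enough to decide $\OPT\ge\lambda$ for each of
these candidates, and to produce a partition when the answer is yes. We try all
$D^{O(1)}$ pairs $u_+,u_-$ and all numbers $m'$ of groups with $m\le m'\le n$.

{\it Step 1. An integer program.} Suppose there are $d\le D$ different tasks,
with multiplicities $n_1,\ldots,n_d$. A \emph{pattern} is a vector
$p\in\Z_{\ge0}^d$ with $\|p\|_1\le L$, and $v(p)$ denotes the sum of the tasks
it counts. There are $2^{O(D\log D)}$ patterns. Form the following columns in
$\Z^{d+3}$:
\begin{itemize}
\item $(p,-1,0,0)$ if $v(p)=u_+$, and $(p,0,-1,0)$ if $v(p)=u_-$;
\item $(p,k,l,1)$ for $0\le k,l\le n$, if $(a,b)=v(p)+ku_++lu_-$ is nonzero and
$a\ge\lambda b$.
\end{itemize}
We look for a multiset of at most $2n$ columns with sum
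$e=(n_1,\ldots,n_d,0,0,m')$. Columns of the first kind make bundles. A column of
the second kind makes a good group from loose tasks and $k+l$ bundles. The two
zeros in $e$ say that exactly the bundles made are used. So every solution yields
a partition into $m'$ good groups. By Theorem~\ref{thm:struct}, if
$\OPT\ge\lambda$, one of our trials has a solution.

{\it Step 2. Solving it.} We use the halving method of Jansen and Rohwedder
\cite{JR}. It rests on the Beck--Fiala theorem \cite{BF}: real vectors of
$\ell_1$-norm at most $\gamma$ can be given signs so that their signed sum has
$\ell_\infty$-norm at most $2\gamma$.

Measure the first $d$ coordinates in units of $L$ and the next two in units of
$n$. Every column then has $\ell_1$-norm at most 4. Pad a solution with zero
columns to $2^h$ columns, where $h=\lceil\log 2n\rceil$. Pair the columns and
apply the theorem to the differences within the pairs. This splits the solution
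into two equally large halves, each with a sum within $\ell_\infty$-distance 8 of
half the total. Repeat within each half. By induction, every part at depth $j$
has a sum within distance 16 of $e/2^j$. The number of integer vectors that close
to $e/2^j$ is at most
$$33(32L+1)^d(32n+1)^2=2^{O(D\log D)}n^2 .$$
Keep a table of these vectors for each depth. At depth $h$, mark those that are
columns or zero. At depth $j<h$, mark those that are sums of two marked vectors
of depth $j+1$. If a solution exists, $e$ is marked at depth 0. Whenever $e$ is
marked, backtracking gives columns with sum $e$, and hence a partition. The
running time is as claimed.
\end{proof}

\section{Approximation algorithm}
We now allow arbitrarily large numbers. The scheme solves a mixed integer
program, and we begin with the solver.

General results \cite{JOS} handle mixed integer programs with $d$ rows and
bounded entries in time $d^{O(d)}$ times a polynomial; see also \cite{DRW}. Such
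a bound would cost an extra logarithm in our exponent. The next lemma avoids it.
Its first step combines the support bound of Eisenbrand and Shmonin \cite{ES}
with the enumeration of supports of Rohwedder and W\c{e}grzycki \cite{RW}. Its
second step is in the spirit of Gomory's bound on nonbasic variables
\cite{Gomory}.

\begin{lemma}\label{lem:milp}
Let $M$ be an integer matrix with $d$ rows whose columns have $\ell_1$-norm at
most 3, and let $1\le s\le d$. Consider a system in a nonnegative integer vector
$x$ and a real vector $z$. Suppose that it prescribes $d-s$ coordinates of $Mx$,
and that its other constraints are rational linear equations and inequalities in
$Mx$ and $z$. Then we can find a solution, or show that none exists, in time
$2^{O(d)}s^{O(s)}$ times a polynomial in the size of the system.
\end{lemma}

\begin{proof}
Order the nonnegative integer vectors by $\ell_1$-norm, breaking ties
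lexicographically. Call $x$ \emph{canonical} if it is the least vector with image
$Mx$. A solvable system has a solution with $x$ canonical; fix one. The order is
invariant under translation, so every integer vector $x'$ with $0\le x'\le x$ is
canonical. In particular, these vectors have distinct images.

{\it Step 1. The support.} At most $2^d\binom{k+d}{d}\le(2e(k/d+1))^d$ vectors
of $\Z^d$ have $\ell_1$-norm at most $k$. Let $F$ be the support of $x$, and
write $|F|=td$. The $0/1$ vectors supported in $F$ have distinct images of norm
at most $3td$. Hence $2^t\le2e(3t+1)$, which gives $t<7$.

The indicator of $F$ is thus a canonical vector of norm at most $7d$. There are
at most $(44e)^d$ such vectors, and we can list them by increasing norm. Add each
unit vector to each canonical vector of norm $k$, discard the results whose image
has occurred at a smaller norm, and keep the least result for each remaining
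image. These are exactly the canonical vectors of norm $k+1$. So we can try all
candidates for $F$.

{\it Step 2. The variables outside an independent set.} We use Stanley's formula
\cite{Stanley}. For integer vectors $y_j$, the zonotope
$\{\sum_j\theta_jy_j:0\le\theta_j\le1\}$ contains exactly $\sum_Jg(J)$ integer
points. Here $J$ ranges over the linearly independent subfamilies, $g(J)$ is the
greatest common divisor of their $|J|\times|J|$ minors, and $g(\emptyset)=1$.

Take $y_j=x_jM_j$ for $j\in F$, where $M_j$ is the $j$th column. The zonotope
contains at least $\prod_{j\in F}(x_j+1)$ integer points. Hadamard's inequality
gives $g(J)\le3^d\prod_{j\in J}x_j$, and there are at most $2^{7d}$ sets $J$. So
some independent $J\subseteq F$ satisfies
$$\prod_{j\in F\setminus J}(x_j+1)\le2^{7d}3^d\le2^{9d}.$$
The positive integers have a prefix-free code in which $k$ takes at most
$2\log k+1$ bits. The values $x_j$, $j\in F\setminus J$, can therefore be written
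in $25d$ bits. We try all $2^{O(d)}$ choices of $J$ and of these values.

{\it Step 3. The remaining variables.} The columns in $J$ are independent, and
deleting $s$ rows lowers their rank by at most $s$. Thus the integer vectors
$(x_j)_{j\in J}$ that give the prescribed coordinates form either the empty set
or an affine lattice of dimension at most $s$. The Hermite normal form gives a
parametrization in polynomial time. Substitute it into the other constraints,
including $x\ge0$. The result is a mixed integer program with at most $s$ integer
variables. The Lenstra--Kannan algorithm \cite{Lenstra,Kannan} solves it in time
$s^{O(s)}$ times a polynomial.
\end{proof}

Our program describes groups by merging rounded numbers, as in \cite{BDJR} and
especially \cite{J26}, which also reconstructs trees with dummy leaves. Requiring
integrality only at the largest scales goes back to \cite{J10}. Here the numbers
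have both signs. The number of groups survives rounding because no operation
increases the number of nonnegative objects.

\begin{lemma}\label{lem:test}
Given rational weights $w_1,\ldots,w_n$, a number $1\le m\le n$ and an integer
$K\ge2$, we can do one of the following in time $2^{O(K\log K)}$ times a
polynomial in the input length: report correctly that there is no partition into
$m$ groups of nonnegative weight, or return a partition into $m$ groups each
satisfying
\begin{equation}\label{eq:slack}
w(G)\ge-\frac3K\sum_{i\in G}|w_i| .
\end{equation}
\end{lemma}

\begin{proof}
The case $m=1$ is trivial. If $m\ge2$ and some $w_i=0$, make $\{i\}$ a group and
decrease $m$. This preserves solvability, because the other tasks of its former
group can join another group. So assume that all weights are nonzero and, after
scaling, that $|w_i|\ge K$.

{\it Step 1. The program.} Define the integer $\ell_i\ge0$ by
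$K\le|w_i|/2^{\ell_i}<2K$. Put $j_i=\lceil w_i/2^{\ell_i}\rceil+1$ and
$\hat w_i=j_i2^{\ell_i}$. Then $|j_i|\le3K$ and
\begin{equation}\label{eq:round}
w_i+2^{\ell_i}\le\hat w_i\le w_i+2|w_i|/K .
\end{equation}
Let $i^*$ be a task whose level $\ell^*=\ell_{i^*}$ is largest.

A \emph{type} is a pair of integers $(\ell,j)$ with $0\le\ell\le\ell^*$ and
$|j|\le6K$. Its \emph{level} is $\ell$ and its \emph{value} is $j2^\ell$. Task
$i$ is an initial object of type $(\ell_i,j_i)$. There are three kinds of
operations, each allowed when all the types involved exist:
\begin{itemize}
\item a \emph{merge} replaces objects $(\ell,j)$ and $(\ell,j')$ by
$(\ell,j+j')$;
\item a \emph{promotion} replaces $(\ell,j)$ by $(\ell+1,\lfloor j/2\rfloor)$;
\item a \emph{finish} removes an object $(\ell,j)$ with $j\ge0$.
\end{itemize}
The level of an operation is that of its inputs. Each operation $o$ has a
variable $x_o\ge0$, the number of its uses. For every type, we require that the
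number of initial and produced objects equal the number consumed. We also require
at least $m$ finishes. Only the variables of level at least
$$\ell_0=\max\{0,\ \ell^*-\lceil\log(3600K^3)\rceil\}$$
must be integers.

The integer variables occur only in the count of finishes and in the equations
of level at least $\ell_0$. These are $d=O(K\log K)$ rows, and the integer
columns have $\ell_1$-norm at most 3. The equations above level $\ell_0$ contain
no fractional variable. Hence Lemma~\ref{lem:milp} applies with $s=12K+2$, and
solves the program in the stated time.

{\it Step 2. A partition gives a solution.} Let $w(G)\ge0$, and let $\ell_G$ be
the largest level in $G$. By (\ref{eq:round}), $\hat w(G)\ge2^{\ell_G}$. For
$\ell=0,\ldots,\ell_G-1$ in turn, merge in pairs the objects of $G$ at level
$\ell$ that have odd $j$, and then promote all objects of $G$ at that level. By
induction $|j|\le3K$ before the merges, so these operations are allowed. At most
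one promoted object has odd $j$, so the total value drops by at most $2^\ell$.

The objects that reach level $\ell_G$ therefore have positive total value. While
one of them is negative, merge it with a positive one. Then finish all that
remain. Each group gives at least one finish. So if the program has no solution,
the desired partition does not exist.

{\it Step 3. Rounding a solution.} Given a solution $x$, ignore the finishes. Let
$y_\tau$ be the net number of objects of type $\tau$, that is, initial plus
produced minus consumed by merges and promotions. Then $y_\tau\ge0$ for all
types, $y_\tau=0$ for negative types, and $\sum_\tau y_\tau\ge m$. Round all
variables down, and let $\bar y_\tau\in\Z$ be the new net numbers.

A merge or promotion with a nonnegative output has a nonnegative input. Using it
less often cannot lower the net number of nonnegative objects. Hence
\begin{equation}\label{eq:count}
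\sum_{\tau\text{ nonnegative}}\bar y_\tau\ge m .
\end{equation}
Level $\ell$ has at most $200K^2$ merges and promotions. Each involves at most
three objects, of absolute value at most $6K2^\ell$ each. Only the levels below
$\ell_0$ were rounded, so
\begin{equation}\label{eq:error}
E:=\sum_\tau|\bar y_\tau-y_\tau|\,|\mathrm{value}(\tau)|
\le\sum_{0\le\ell<\ell_0}3600K^32^\ell\le2^{\ell^*}\le\frac{|w_{i^*}|}K .
\end{equation}

Add $\max\{0,-\bar y_\tau\}$ initial \emph{dummies} of type $\tau$. There are then
$\max\{0,\bar y_\tau\}$ \emph{leftovers} of that type. The dummies and the
negative leftovers together have total absolute value at most $E$. If $f$ dummies
are nonnegative, then by (\ref{eq:count}) at least $m+f$ leftovers are
nonnegative.

{\it Step 4. The groups.} Create a node for every task, every dummy, and every use
of a merge or promotion. Each node has one output. Type by type, match these
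outputs bijectively with the inputs of the operations and the leftovers. Following
the outputs from a node, we either reach a leftover or enter a cycle. Let $Y_z$ be
the set of tasks and dummies that reach the leftover $z$, and let $Y_0$ be the set
of those that reach none.

No operation produces more value than it consumes. Summing this over the nodes
that reach $z$ shows that the total value of $Y_z$ is at least the value of $z$.
Summing over the nodes that reach no leftover shows that $Y_0$ has nonnegative
total value. Each $Y_z$ is nonempty, since the nodes that reach $z$ form a finite
tree whose leaves are tasks or dummies.

At least $m$ nonnegative leftovers $z$ have no nonnegative dummy in $Y_z$. For
each of them, the tasks in $Y_z$ form a set $G_z$ with $\hat w(G_z)\ge0$. This set
is nonempty, as negative dummies alone would have negative total value. Choose
$m-1$ of these groups that avoid $i^*$, and let $G^*$ consist of all other tasks.

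The group $G^*$ contains $i^*$. It is obtained from $Y_0$ and the unchosen sets
$Y_z$ by deleting the dummies. Thus $\hat w(G^*)\ge-E\ge-|w_{i^*}|/K$ by
(\ref{eq:error}). Together with (\ref{eq:round}), this proves (\ref{eq:slack}) for
all $m$ groups.
\end{proof}

\begin{theorem}\label{thm:eptas}
For arbitrary $m$ and $0<\epsilon\le1/2$, a partition into $m$ groups, each of
ratio at least $(1-\epsilon)\OPT$, can be found in time
$2^{O(\epsilon^{-1}\log\epsilon^{-1})}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
Put $K=\lceil7/\epsilon\rceil$. Apply Lemma~\ref{lem:test} to the weights
$a_i-\lambda b_i$ for every threshold
$$\lambda=\frac{2^k(1+j/K)}{\max_i b_i},\qquad
k=0,\ldots,\lfloor\log D\rfloor,\quad j=0,\ldots,K-1,$$
and keep the best partition found. Since $1/\max_i b_i\le\OPT\le\max_i a_i$, one
threshold satisfies $(1-1/K)\OPT\le\lambda\le\OPT$. For this threshold the lemma
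must return a partition. As $|w_i|\le a_i+\lambda b_i$, inequality
(\ref{eq:slack}) gives, for each of its groups,
\[
r(G)\ge\frac{1-3/K}{1+3/K}\,\lambda\ge\Bigl(1-\frac6K\Bigr)\lambda
\ge(1-\epsilon)\OPT .\qedhere
\]
\end{proof}

\section{Conclusion and future work}
Under ETH, the best exponent for solving MAP or FP with arbitrarily many
processors is $D^{1\pm o(1)}$, and the best exponent for approximating MAP is
$(1/\epsilon)^{1\pm o(1)}$. In both cases a subpolynomial factor in the exponent
remains open. In particular, we do not know whether time $2^{O(D)}n^{O(1)}$ is
possible.

For fixed $m$ and large $D$, the dynamic program of \cite{XC} is still faster than
Theorem~\ref{thm:exact}, and we have not determined whether its exponent $m-1$ is
optimal. It would also be interesting to extend Theorem~\ref{thm:eptas} to the
multi-task n-vehicle exploration problem, in which each group chooses a dropout
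order as well.

\end{document}
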